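# Sharpness of the inverse CFL condition for the implicit box scheme with nonconvex fluxes

Claude

*Autonomous unpublished manuscript*

## Abstract

The implicit box scheme is used to simulate gas flow in pipelines. For scalar laws with $f'\ge\lambda>0$, Kolb, Lang and Bales proved its convergence to the entropy solution if $\Delta t/\Delta x\ge 1/(2\lambda)$. We show that this bound cannot be lowered for general fluxes. There is one smooth nonconvex flux which has, for every smaller fixed mesh ratio, smooth compactly supported data for which no subsequence of approximations converges to the entropy solution. We also determine the worst possible error. For equations without source, and for data and approximations with values in $[m,M]$, the limiting error of the primitive is at most $(\frac{\Delta x}{2\Delta t}-\lambda)_+(M-m)\,t$. The constant is optimal for every mesh ratio. For strictly convex fluxes, in contrast, uniformly bounded approximations converge at every fixed ratio.

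## 1 Introduction

Kolb, Lang and Bales [12, 13] base their optimization of gas networks on a fully implicit box scheme. Their analysis treats scalar laws whose characteristic speeds are at least $\lambda>0$, and it needs a *lower* bound on the time step, $\Delta t/\Delta x\ge 1/(2\lambda)$. This inverse CFL condition makes the scheme monotone (see [3] for implicit monotone methods). It also prevents refinement in time without refinement in space. For linear equations the scheme is $L^2$-stable at every mesh ratio, so one may hope that smaller time steps only cause oscillations which disappear in the limit.

Other non-monotone schemes are known to select wrong shocks. Harten, Hyman and Lax [7] showed this for the Lax-Wendroff scheme. Hayes and LeFloch [8] and LeFloch and Ranocha [14] studied nonclassical shocks of entropy-stable schemes by equivalent equations and by computation. These works do not decide whether the box scheme loses convergence as soon as it loses monotonicity, and we know of no earlier result on this question.

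We prove that it does, in the class of fluxes admitted in [12]. After introducing the problem and the scheme (sections 2 to 4), we bound the limiting error of bounded approximations at an arbitrary fixed mesh ratio, and we show that this error vanishes for strictly convex fluxes (section 5). Our main result is the matching lower bound (section 6). It rests on an inequality which every limit of the scheme satisfies and which certain admissible shocks violate. The argument uses no discrete shock profile and no resonance between shock and grid. It applies to the fluxes $\lambda u+u^N$ with large odd $N$, and to an $L^1$-open and dense set of data with values in a suitable interval. Two explicit examples follow in section 7, one of them for subsonic gas flow with a nonconvex equation of state.

## 2 Task definition

We consider

$$u_t+f(u)_x=0,\qquad u(\cdot,0)=u_0\in L^\infty(\mathbb R), \tag{1}$$

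where throughout $f\in C^1(\mathbb R)$, $f(0)=0$ and $f'\ge\lambda>0$. This is the balance law of [12] with the admissible source $g\equiv0$. In all limits $\Delta x\to0$, the speed

$$\mu=\frac{\Delta x}{2\Delta t}$$

is kept fixed. The inverse CFL condition reads

$$\mu\le\lambda. \tag{2}$$

Our task is to decide whether convergence survives for some $\mu>\lambda$ and, if not, to find the size of the remaining error.

## 3 Model

Let $u$ be the entropy solution of (1). Its *potential* is the Lipschitz function $V$ with

$$V_x=u,\qquad V_t=-f(u),\qquad V(0,0)=0 .$$

We use two known results about the equation

$$V_t+f(V_x)=0. \tag{3}$$

**Theorem (viscosity solutions [5, 9, 11]):** The potential $V$ is a viscosity solution of (3). If a Lipschitz subsolution lies below a Lipschitz supersolution at $t=0$, then it does so for all $t>0$.

**Theorem (single entropy [4, Theorem 2.3], extending [6, 15]):** Let $f$ be convex, $\eta$ strictly convex and $F'=\eta'f'$. If a bounded weak solution $\hat u$ satisfies $\eta(\hat u)_t+F(\hat u)_x\le0$ for $t>0$, then its potential is a viscosity solution of (3).

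## 4 Discretization

Let $x_j=(j+\frac12)\Delta x$, $t_n=n\Delta t$ and $I_j=[x_{j-1},x_j)$. The initial value $u_j^0$ is the mean of $u_0$ over $I_j$. The box scheme is

$$\frac{u_{j-1}^{n+1}+u_j^{n+1}}2=\frac{u_{j-1}^{n}+u_j^{n}}2-\frac{\Delta t}{\Delta x}\left(f(u_j^{n+1})-f(u_{j-1}^{n+1})\right), \tag{4}$$

and $u^\Delta$ denotes the function equal to $u_j^n$ on $I_j\times[t_n,t_{n+1})$. With

$$a(u)=f(u)+\mu u,\qquad b(u)=f(u)-\mu u,$$

the scheme becomes

$$a(u_j^{n+1})-b(u_{j-1}^{n+1})=\mu\,(u_{j-1}^n+u_j^n). \tag{5}$$

The function $b$ is called $h$ in [12]. It is nondecreasing under (2).

By (5), the numerical flux at $x_j$ can be written in two ways:

$$z_j^{n+1}:=b(u_j^{n+1})+\mu u_j^n=a(u_{j+1}^{n+1})-\mu u_{j+1}^n. \tag{6}$$

Consequently,

$$z_j^{n+1}-z_{j-1}^{n+1}=-2\mu\,(u_j^{n+1}-u_j^n),\qquad z_j^{n+1}+z_{j-1}^{n+1}=2f(u_j^{n+1}). \tag{7}$$

We define the discrete potential by

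$$V_j^0=V(x_j,0),\qquad V_j^{n+1}=V_j^n-\Delta t\,z_j^{n+1}. \tag{8}$$

From (6) and (7) we get

$$V_j^n-V_{j-1}^n=\Delta x\,u_j^n,\qquad V_j^{n+1}+\Delta t\,b(u_j^{n+1})=\tfrac12\left(V_{j-1}^n+V_j^n\right). \tag{9}$$

Let $V^\Delta$ be the piecewise bilinear interpolant of these values. If $u_0$ is constant near $-\infty$, then at grid times $V^\Delta-V=\int_{-\infty}^x(u^\Delta-u)$. Thus the error of the potential is the error of the mass upstream of $x$, and it bounds the $L^1$ error from below.

If the $u_j^n$ are bounded independently of $\Delta x$, the $V^\Delta$ are uniformly Lipschitz. Every sequence of meshes then has a subsequence along which $V^\Delta$ converges locally uniformly. We call such a limit $\hat V$ a *limit potential*. It satisfies $\hat V(\cdot,0)=V(\cdot,0)$.

**Lemma 1:** If the $u_j^n$ are uniformly bounded and $u^\Delta\to u$ in $L^1_{\rm loc}(\mathbb R\times\mathbb R_+)$ along some sequence of meshes, then $V$ is a limit potential.

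*Proof:* The cell means of $V_x^\Delta$ and $V_t^\Delta$ are $\frac12(u_j^n+u_j^{n+1})$ and $-f(u_j^{n+1})$. Hence a limit potential along this sequence satisfies $\hat V_x=u$, $\hat V_t=-f(u)$ and $\hat V(0,0)=0$. ∎

## 5 Stability analysis and convergence results

### Existence of a unique solution

First we check that the scheme is well defined without (2). We call an interval $[m,M]$ *invariant* if

$$b(m)\le b(v)\le b(M)\qquad\text{for all }v\in[m,M]. \tag{10}$$

**Proposition 1 (existence and uniqueness):** For every $\mu>0$ and $u^n\in L^\infty(\mathbb Z)$, the scheme has exactly one solution $u^{n+1}\in L^\infty(\mathbb Z)$. Moreover:

- $u_j^{n+1}$ depends only on the $u_i^n$ with $i\le j$.
- If $u^n\in L^1(\mathbb Z)$, then $u^{n+1}\in L^1(\mathbb Z)$.
- If $u^n$ takes values in an invariant interval, then so does $u^{n+1}$.

*Proof:* The function $a$ is an increasing bijection. With $y_j=a(u_j^{n+1})$, $C=b\circ a^{-1}$ and $d_j=\mu(u_{j-1}^n+u_j^n)$, equation (5) is the fixed point problem

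$$y_j=C(y_{j-1})+d_j .$$

We have $C(0)=0$ and $C'=(f'-\mu)/(f'+\mu)$. So $C$ has a Lipschitz constant $c<1$ on each compact interval. Since $|a(v)|-|b(v)|=2\min(|f(v)|,\mu|v|)$, we also have $|y|-|C(y)|\to\infty$ as $|y|\to\infty$. Therefore every sufficiently large ball of $L^\infty(\mathbb Z)$ is mapped contractively into itself. This gives existence and uniqueness.

The same argument on the half-line $i\le j$ gives the first property. The second follows from $|y_j|\le\sum_{i\ge0}c^i|d_{j-i}|$. For the third, (10) and $2\mu m\le d_j\le2\mu M$ show that the map preserves the sequences with values in $[a(m),a(M)]$. ∎

### An error bound for every mesh ratio

The next proof follows the argument of Barles and Souganidis [1] and keeps track of the defect of monotonicity. See [2] for related work on non-monotone schemes.

**Proposition 2 (upper bound):** Suppose that $u_0$ and all $u_j^n$ take values in $[m,M]$. Then every limit potential satisfies

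$$|\hat V(x,t)-V(x,t)|\le\omega t,\qquad \omega:=\max_{m\le v\le w\le M}\big(b(v)-b(w)\big)\le(\mu-\lambda)_+(M-m).$$

*Proof:* The bound on $\omega$ follows from $b'\ge\lambda-\mu$.

Let $\phi\in C^1$, and let $\hat V-\phi$ have a strict local maximum at $(x,t)$ with $t>0$. The difference quotients of $\hat V$ in $x$ lie in $[m,M]$, so $k:=\phi_x(x,t)\in[m,M]$. There are grid points $(x_j,t_{n+1})\to(x,t)$ at which $V^\Delta-\phi$ is maximal among all grid points of a fixed neighbourhood. At these points, (9) yields

$$u_j^{n+1}\ge k+o(1),\qquad b(u_j^{n+1})\le-\phi_t(x,t)-\mu k+o(1).$$

Along a subsequence, $u_j^{n+1}\to w\in[k,M]$. Hence

$$\phi_t(x,t)+f(k)\le b(k)-b(w)\le\omega .$$

At a strict local minimum the inequalities obtained from (9) are reversed. Then $w\le k$ and $\phi_t(x,t)+f(k)\ge-\omega$. Thus $\hat V-\omega t$ is a subsolution and $\hat V+\omega t$ is a supersolution of (3), and comparison finishes the proof. ∎

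### Convex fluxes

The scheme dissipates one particular entropy at every mesh ratio. This excludes bounded counterexamples with a strictly convex flux.

**Proposition 3 (convex fluxes):** Let $f'$ be strictly increasing and let $\mu>0$ be arbitrary. If the $u_j^n$ are bounded independently of $\Delta x$, then $u^\Delta\to u$ in $L^1_{\rm loc}$.

*Proof:* Let $\eta(v)=\int_0^vf$ and $F=f^2/2$. Multiplying the two identities (7) and using $\eta''\ge\lambda$, we get

$$\frac{\eta(u_j^{n+1})-\eta(u_j^n)}{\Delta t}+\frac{(z_j^{n+1})^2-(z_{j-1}^{n+1})^2}{2\Delta x}\le-\frac{\lambda}{2\Delta t}\,|u_j^{n+1}-u_j^n|^2 .$$

Let $\eta^\Delta$ interpolate $\eta(u_j^n)$ linearly in $t$ and be constant in $x$ on each cell. Let $F^\Delta$ interpolate $\frac12(z_j^{n+1})^2$ linearly in $x$ and be constant in $t$ on each cell. Then the left side equals $\eta^\Delta_t+F^\Delta_x$.

Testing with a cutoff function shows that this divergence is bounded in $L^1_{\rm loc}$ and that $u_j^{n+1}-u_j^n\to0$ in $L^2_{\rm loc}$. By (7), the functions $V_x^\Delta,\,-V_t^\Delta,\,\eta^\Delta,\,F^\Delta$ therefore differ from $u^\Delta,\,f(u^\Delta),\,\eta(u^\Delta),\,F(u^\Delta)$ by null sequences in $L^2_{\rm loc}$.

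Murat's lemma and the div-curl lemma [16] now apply. The Young measure $\nu$ of any subsequence satisfies, almost everywhere,

$$\iint\big[(v-w)(F(v)-F(w))-(f(v)-f(w))(\eta(v)-\eta(w))\big]\,d\nu(v)\,d\nu(w)=0 .$$

The integrand equals $\frac12\int_w^v\int_w^v(f(r)-f(s))(f'(r)-f'(s))\,dr\,ds$, which is positive for $v\ne w$. So $\nu$ is a point mass and the subsequence converges strongly. Its limit is a weak solution which satisfies the entropy inequality for $\eta$. By the two theorems of section 3, its potential is $V$. ∎

## 6 Lower bound

### An inequality for all limits of the scheme

Each expression for the numerical flux in (6) gives a lower bound for it. We combine the two.

**Lemma 2:** Let $u_0$ take values in an invariant interval $[m,M]$. For $m\le w\le k\le M$, set

$$\Gamma=\min\Big\{f(m)+2\mu(k-w),\ \ \min_{[w,k]}b+\mu(2k-M)\Big\}. \tag{11}$$

Then for every limit potential and every $t>0$, there is $y\in[0,2\mu t]$ with

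$$\hat V(y,t)\le ky-\Gamma t. \tag{12}$$

*Proof:* By Proposition 1, all $u_j^n$ lie in $[m,M]$. Fix $j$ and $n$, and write $v=u_{j+1}^{n+1}$ and $z=z_j^{n+1}$. From (6) and (10),

$$z\ge b(m)+\mu m=f(m),\qquad z\ge a(v)-\mu M .$$

By (8) and (9),

$$\min\left\{V_j^{n+1},\,V_{j+1}^{n+1}-k\Delta x\right\}=V_j^n-\Delta t\,\big[z+2\mu(k-v)_+\big].$$

We estimate the bracket in three cases.

- If $v\le w$, it is at least $f(m)+2\mu(k-w)$.
- If $w\le v\le k$, it is at least $a(v)-\mu M+2\mu(k-v)=b(v)+\mu(2k-M)$.
- If $v\ge k$, it is at least $a(k)-\mu M=b(k)+\mu(2k-M)$.

So the bracket is always at least $\Gamma$. Hence for every $(j,n)$ there is $j'\in\{j,j+1\}$ with

$$V_{j'}^{n+1}-kx_{j'}\le V_j^n-kx_j-\Gamma\Delta t .$$

We start at $(j,n)=(0,0)$ and apply this $\lfloor t/\Delta t\rfloor$ times. Each step moves to the right by at most $\Delta x=2\mu\Delta t$. Passing to the limit gives (12). ∎

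The entropy solution violates (12) if a chord of $f$ passes below the point $(k,\Gamma)$.

**Proposition 4 (criterion for failure):** Let $[m,M]$ be invariant, let $m\le w\le k$ and $m<k<\beta\le M$, and define $\Gamma$ by (11). Write $k=(1-\theta)m+\theta\beta$, and suppose that

$$G:=\Gamma-(1-\theta)f(m)-\theta f(\beta)>0 .$$

a) Let $u_0=m$ for $x<0$ and $u_0=M$ for $x>0$. Then for every limit potential and every $t>0$,

$$\max_{0\le y\le2\mu t}\big(V(y,t)-\hat V(y,t)\big)\ge\frac G\theta\,t .$$

b) Let $m<0<M$ and $X=\{u_0\in L^1(\mathbb R):m\le u_0\le M\}$, with the $L^1$ metric. There is an open and dense set $O\subset X$ such that, for $u_0\in O$, no subsequence of $u^\Delta$ converges in $L^1_{\rm loc}(\mathbb R\times\mathbb R_+)$ to the entropy solution. The set $O$ contains functions in $C_c^\infty(\mathbb R)$.

*Proof:* a) For $c\in[m,M]$, the function $P_c=cx-f(c)t$ solves (3) and lies below $V$ at $t=0$. Hence $V\ge P_c$. In particular,

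$$V\ge(1-\theta)P_m+\theta P_\beta=kx-\Gamma t+Gt. \tag{13}$$

By Proposition 1, $u_j^n=m$ for $j<0$. Therefore $V_j^n=P_m(x_j,t_n)$ for $j<0$. Since $u_j^n\ge m$ everywhere, it follows that $\hat V\ge P_m$. At the point $(y,t)$ given by Lemma 2, we obtain

$$\hat V\le(1-\theta)P_m+\theta P_\beta-Gt\le(1-\theta)\hat V+\theta V-Gt .$$

This is the claim.

b) Let $O$ consist of those $u_0\in X$ for which there is $t>0$ with

$$\min_{0\le y\le2\mu t}\big(V(y,t)-ky\big)>-\Gamma t .$$

For such data, $V$ is not a limit potential by Lemma 2. Lemma 1 then excludes convergence of any subsequence to $u$.

By comparison, the potentials of two data differ by at most the $L^1$ distance of the data. So $O$ is open.

To prove density, take $u_0\in X$ and replace it by $m$ on $(-\delta,0)$ and by $M$ on $(0,\delta)$. This changes it by $O(\delta)$ in $L^1$. By finite speed of propagation, the new potential agrees near $(0,0)$ with the potential in a). By (13), the new datum lies in $O$.

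Finally, $C_c^\infty\cap X$ is dense in $X$ and therefore meets $O$. ∎

### Fluxes which attain the upper bound

We apply the criterion to fluxes with a slow range between two steep ranges. Let $(f_i)$ be a sequence of fluxes as in section 2 with

$$f_i(v)\to\lambda v\quad\text{for }|v|<1,\qquad |f_i(v)|\to\infty\quad\text{for }|v|>1. \tag{14}$$

**Lemma 3:** Let $\mu>\lambda$ and $0<\gamma<1$. For all large $i$, the flux $f_i$ satisfies the hypotheses of Proposition 4 with $m<0<M$ and

$$G/\theta\ge\gamma\,(\mu-\lambda)(M-m).$$

*Proof:* Put $e=\mu-\lambda$ and fix $\kappa\in(0,1)$ with $2-\kappa>2\gamma$. Set

$$k=\kappa-1,\qquad D=\lambda+\mu+e\kappa ,$$

so that $e<\mu<D$.

First we construct the invariant interval. The function $b_i(v)+ev=f_i(v)-\lambda v$ is nondecreasing and vanishes at $0$. Hence $b_i(v)\to-ev$ locally uniformly on $(-1,1)$, while $b_i(v)\to\pm\infty$ for $\pm v>1$. Let $M_i$ be the smallest positive root of $b_i=\mu$, and let $m_i$ be the largest negative root of $b_i=-D$. These roots exist for large $i$, and $M_i\to1$, $m_i\to-1$. We have

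$$-eM_i\le b_i\le\mu\quad\text{on }[0,M_i],\qquad -D\le b_i\le e|m_i|\quad\text{on }[m_i,0].$$

Since $e<\mu<D$, the interval $[m_i,M_i]$ is invariant for large $i$. Moreover, $f_i(m_i)=-D+\mu m_i\to-D-\mu$.

Next we choose $w=-1+\delta$ and $\beta=1-\delta$ with $0<\delta<\kappa$. We let first $i\to\infty$ and then $\delta\to0$. The two entries in (11) tend to

$$-D-\mu+2\mu\kappa\qquad\text{and}\qquad e(1-\kappa)+\mu(2\kappa-3).$$

These numbers are equal by the choice of $D$. Furthermore, $\theta\to\kappa/2$ and $f_i(\beta)\to\lambda$. Therefore

$$G\to2\mu\kappa-\frac\kappa2\,(D+\mu+\lambda)=\frac\kappa2\,e\,(2-\kappa),\qquad \frac G\theta\to e\,(2-\kappa)>2\gamma e .$$

Since $M_i-m_i\to2$, the claim follows by fixing a small $\delta$ and taking $i$ large. ∎

We can now state the main result.

**Proposition 5 (sharpness):** Let $\lambda>0$.

a) For $\mu>0$, let $E$ be the smallest constant such that

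$$\limsup_{\Delta x\to0}|V^\Delta(x,t)-V(x,t)|\le E\,(M-m)\,t$$

for all $(x,t)$ and all smooth fluxes with $f'\ge\lambda$, whenever the data and all approximations take values in $[m,M]$. Then

$$E=\Big(\frac{\Delta x}{2\Delta t}-\lambda\Big)_+ .$$

b) Let $\mu>\lambda$ and $f(v)=\lambda v+v^N$, where $N$ is odd and sufficiently large in terms of $\lambda$ and $\mu$. Then there are $m<0<M$ such that, for an open and dense set of integrable data with values in $[m,M]$, no subsequence of $u^\Delta$ converges in $L^1_{\rm loc}$ to the entropy solution.

c) There is a flux $f_*\in C^\infty(\mathbb R)$ with $\min f_*'=\lambda$, independent of $\mu$, with the following property. The scheme converges in $L^1_{\rm loc}$ to the entropy solution for all $u_0\in C_c^\infty(\mathbb R)$ if and only if $\Delta t/\Delta x\ge1/(2\lambda)$. For every smaller ratio, there is such a datum for which no subsequence converges to it.

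*Proof:* The fluxes $\lambda v+v^{2i+1}$ satisfy (14). Lemma 3 and Proposition 4 b) give b). Lemma 3 and Proposition 4 a) give $E\ge\gamma(\mu-\lambda)$ for $\mu>\lambda$ and every $\gamma<1$. Together with Proposition 2, this proves a).

For c), let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Put $L_i=(i!)^2$. Let $f_*(v)=\lambda v+H(v)$, where $H$ is odd and

$$H(v)=\sum_{i\ge1}i\,L_i\,\chi(v-L_i)\qquad\text{for }v\ge0 .$$

The sum is locally finite and vanishes near $0$, so $f_*$ is smooth and $\min f_*'=\lambda$. For $0\le v<1$,

$$0\le\frac{H(L_iv)}{L_i}\le\frac{2(i-1)L_{i-1}}{L_i}\le\frac2i .$$

For $v>1$ and large $i$, we have $H(L_iv)/L_i\ge i$. So the fluxes $f_i(v)=f_*(L_iv)/L_i$ satisfy (14).

Multiplication by $L_i$ maps exact and discrete solutions for $f_i$ to those for $f_*$. Thus Lemma 3 and Proposition 4 b) provide the required datum for every $\mu>\lambda$. For $\mu\le\lambda$, convergence for integrable data of bounded variation is the result of [12, Propositions 2 and 4]. ∎

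*Remark:* The failure in b) is stable under perturbation. For $f(v)=\lambda v+v^N$, the inequalities (10) are strict inside the interval of Lemma 3. At both endpoints $v^{N-1}>e$, so $b'>0$ there. Hence (10) and $G>0$ persist under small changes of $\mu$ and under small $C^1$ changes of $f$.

## 7 Examples

The fluxes of section 6 have a large ratio between the fastest and the slowest speed, and the limit of the scheme is not identified. The next two examples have moderate speeds and explicit limits. They are based on discrete shocks in the sense of Jennings [10] which move by one cell per step. Unlike Proposition 4, they are tied to one shock speed.

### 7.1 Example 1 - a wrong shock without oscillations

Let $\mu>\lambda$ and write $B=b/(2\mu)$. We choose a smooth $B$ such that:

- $B(0)=0$, and on $[0,\frac12]$ the function $B$ is nondecreasing with $B(v)\ge v$;
- $B=\frac12$ on $[\frac14,\frac12]$;
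- $B(1)=\frac12$ and $B'(1)=1$.

The dip of $B$ in $(\frac12,1)$ can be arbitrarily shallow. So we can arrange $\lambda\le f'\le6\mu$.

**Proposition 6:** For this flux, let $u_0=0$ for $x<0$ and $u_0=1$ for $x>0$. Every $u^n$ is nondecreasing with values in $[0,1]$. The approximations converge in $L^1_{\rm loc}$ to the jump from $0$ to $1$ with speed $2\mu$, which is not the entropy solution.

*Proof:* Let $S_j^n=\sum_{i\le j}u_i^n$. By (9),

$$S_j^{n+1}+B(u_j^{n+1})=\tfrac12\left(S_{j-1}^n+S_j^n\right). \tag{15}$$

We show by induction that $u^n$ is nondecreasing, vanishes for $j<0$, and satisfies

$$u_j^n=1\ \ (j>n),\qquad S_n^n=\tfrac12,\qquad S_j^n\le2^{j-n-1}\ \ (j\le n).$$

This holds for $n=0$, since $u_0^0=\frac12$. Assume it for $n$.

The interval $[0,\frac12]$ is invariant. By Proposition 1, $u_j^{n+1}\in[0,\frac12]$ for $j\le n$, and $u_j^{n+1}=0$ for $j<0$. Since $B(v)\ge v$ on this interval, (15) gives

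$$2S_j^{n+1}-S_{j-1}^{n+1}\le3\cdot2^{j-n-3}\qquad(j\le n).$$

Induction on $j$ yields $S_j^{n+1}\le2^{j-n-2}$ for $j\le n$.

For $v=u_{n+1}^{n+1}$, equation (15) reads $S_n^{n+1}+v+B(v)=1$. Its unique solution is $v=\frac12-S_n^{n+1}\in[\frac14,\frac12]$. Thus $S_{n+1}^{n+1}=\frac12$.

Finally, we write (5) as

$$u_j^{n+1}+B(u_j^{n+1})=B(u_{j-1}^{n+1})+\tfrac12(u_{j-1}^n+u_j^n).$$

For $j\ge n+2$, this gives $u_j^{n+1}=1$ successively. For $j\le n+1$, it gives $u_j^{n+1}\ge u_{j-1}^{n+1}$ by induction on $j$, because $B$ is nondecreasing on $[0,\frac12]$. This completes the induction.

It follows that $u^\Delta(\cdot,t)$ differs from the stated jump by $O(\Delta x)$ in $L^1$. The jump is not admissible, since $f'(1)=3\mu$ exceeds its speed. ∎

So the failure cannot be detected by monitoring extrema or total variation.

### 7.2 Example 2 - subsonic gas flow

Nonlinear equations of state are also allowed in [12]. We consider a frictionless pipe in scaled variables,

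$$\rho_t+q_x=0,\qquad q_t+\big(q^2/\rho+p(\rho)\big)_x=0 ,$$

and take $\Delta t=\Delta x$, so that $\mu=\frac12$. Here the initial values are a discrete profile which tends to a jump, rather than the cell means of that jump.

**Proposition 7:** For every $\epsilon\in(0,\frac12)$ there are a smooth increasing pressure law and a discrete travelling wave of (4) with the following properties. On a rectangle of subsonic states containing the wave, both characteristic speeds have modulus at least $\frac12-\epsilon$. As $\Delta x\to0$, the wave converges to a shock which violates the Lax conditions.

*Proof:* Choose smooth functions $P$ and $Q$ on $[0,1]$ with

$$Q(s)=\tfrac32s\ \text{ on }[0,\tfrac12],\qquad Q(1)=1,$$

$$P(s)=\tfrac94s\ \text{ on }[0,\tfrac14],\qquad P(\tfrac12)=\tfrac78,\qquad P(1)=1,\qquad P'(1)=2 .$$

The mean slopes of $P$ on $[\frac14,\frac12]$ and $[\frac12,1]$ are $\frac54$ and $\frac14$. So we can arrange $P'>(\frac12-\epsilon)^2$. For large $R$, define

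$$p(R-s)=2-P(s)-\frac{Q(s)^2}{R-s}\qquad(0\le s\le1).$$

Then $p'(R-s)=P'(s)+O(1/R)>0$, and we extend $p$ to a smooth increasing function. On the rectangle $R-1\le\rho\le R$, $|q|\le1$, the characteristic speeds are $\pm\sqrt{P'(R-\rho)}+O(1/R)$. This gives the first property.

Let $s_i=\min(1,2^i)$ and $U_i=(R-s_i,\,-Q(s_i))$. By construction,

$$Q(s_i)=\tfrac12(s_i+s_{i+1}),\qquad P(s_i)=\tfrac12\big(Q(s_i)+Q(s_{i+1})\big).$$

Hence the flux $\mathbf f$ of the system satisfies $\mathbf f(U_i)-\frac12(U_i+U_{i+1})=(-R,2)$ for all $i$. Subtracting two consecutive identities shows that $(\rho_j^n,q_j^n)=U_{j-n}$ solves (4).

The limit is the jump from $(R,0)$ to $(R-1,-1)$ with speed $1$. It is not a Lax 1-shock, because the first characteristic speed is negative. It is not a Lax 2-shock, because the second speed at the right state is $\sqrt2+O(1/R)>1$. ∎

## 8 Conclusion

The constant in the convergence theorem of Kolb, Lang and Bales is optimal for their class of fluxes. Below the threshold, the worst limiting error in the upstream mass, per unit time and per unit range of values, is exactly $\frac{\Delta x}{2\Delta t}-\lambda$. One inflection point suffices for failure, whereas uniformly bounded approximations for a strictly convex flux converge at every fixed ratio.

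Our results do not determine the threshold of each individual nonconvex flux, which may be smaller. They also leave open whether a wrong shock can occur for gas flow with the linear equation of state $p=c^2\rho$.

## Bibliography

[1] G. Barles and P. E. Souganidis. *Convergence of approximation schemes for fully nonlinear second order equations.* Asymptotic Analysis 4, pp. 271-283, 1991.

[2] A. Basti and F. Camilli. *Convergence of nonmonotone schemes to viscosity solutions via local comparison.* arXiv:2611.29522, 2026.

[3] M. Breuß and A. Kleefeld. *Implicit monotone difference methods for scalar conservation laws with source terms.* arXiv:1609.08861, 2016.

[4] G. Cao and G.-Q. G. Chen. *Minimal entropy conditions for scalar conservation laws with general convex fluxes.* arXiv:2212.11430, 2022.

[5] M. G. Crandall and P.-L. Lions. *Viscosity solutions of Hamilton-Jacobi equations.* Trans. Amer. Math. Soc. 277, pp. 1-42, 1983.

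[6] C. De Lellis, F. Otto and M. Westdickenberg. *Minimal entropy conditions for Burgers equation.* Quart. Appl. Math. 62, pp. 687-700, 2004.

[7] A. Harten, J. M. Hyman and P. D. Lax. *On finite-difference approximations and entropy conditions for shocks.* Comm. Pure Appl. Math. 29, pp. 297-322, 1976.

[8] B. T. Hayes and P. G. LeFloch. *Nonclassical shocks and kinetic relations: finite difference schemes.* SIAM J. Numer. Anal. 35, pp. 2169-2194, 1998.

[9] H. Ishii. *Uniqueness of unbounded viscosity solution of Hamilton-Jacobi equations.* Indiana Univ. Math. J. 33, pp. 721-748, 1984.

[10] G. Jennings. *Discrete shocks.* Comm. Pure Appl. Math. 27, pp. 25-37, 1974.

[11] K. H. Karlsen and N. H. Risebro. *A note on front tracking and the equivalence between viscosity solutions of Hamilton-Jacobi equations and entropy solutions of scalar conservation laws.* Nonlinear Analysis 50, pp. 455-469, 2002.

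[12] O. Kolb, J. Lang and P. Bales. *Adaptive linearization for the optimal control problem of gas flow in pipeline networks.* Technische Universität Darmstadt.

[13] O. Kolb, J. Lang and P. Bales. *An implicit box scheme for subsonic compressible flow with dissipative source term.* Numerical Algorithms 53, pp. 293-307, 2010.

[14] P. G. LeFloch and H. Ranocha. *Kinetic functions for nonclassical shocks, entropy stability, and discrete summation by parts.* arXiv:2007.08780, 2020.

[15] E. Yu. Panov. *Uniqueness of the solution of the Cauchy problem for a first order quasilinear equation with one admissible strictly convex entropy.* Math. Notes 55, pp. 517-525, 1994.

[16] L. Tartar. *Compensated compactness and applications to partial differential equations.* Nonlinear Analysis and Mechanics: Heriot-Watt Symposium IV, Pitman, pp. 136-212, 1979.
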